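# MINIMAX ESTIMATION OF LOCATION WHEN THE ERROR DISTRIBUTION DEPENDS ON THE PAST

Claude

*Autonomous unpublished manuscript*

Suppose that $X_i=\theta+e_i$, where the conditional distribution of each error, given the earlier ones, is an arbitrary member of a convex, vaguely compact class $\mathscr F$ of symmetric distributions whose least Fisher information $I(\mathscr F)$ is positive and finite. One sequence of estimators is shown to be asymptotically minimax for every such class and every bounded loss that increases with the absolute error. Its maximum risk is that of $N(0,1/I(\mathscr F))$. Thus Huber's minimax bound is attained adaptively, without independence or stationarity.

$M$-estimators behave differently. Let $\psi$ be bounded and piecewise smooth, with $\int\psi'\,dF>0$ on $\mathscr F$, and let $V^*$ be its maximal asymptotic variance under random sampling. In the gross errors and Kolmogorov models, the worst-case tail of the $M$-estimator exceeds that of $N(0,V^*)$ at every point. The tail is instead bounded by a rescaled Kolmogorov distribution, and the asymptotic variance by $\kappa V^*$, where $\kappa\approx1.71$. As bounds valid for all such $\psi$, both are sharp in every gross errors model.

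*Key words and phrases.* $M$-estimator, adaptive estimation, minimax risk, conditional symmetry, Brownian bridge, robustness.

## 1. Introduction and summary

We observe $X_i=\theta+e_i$, $1\le i\le n$, and wish to estimate $\theta$. Call a class $\mathscr F$ of symmetric distributions a *model* if it is convex and vaguely compact and if
$$0<I(\mathscr F)=\min\{I(F):F\in\mathscr F\}<\infty,$$
where $I(F)$ is the Fisher information for location. As in Huber [11] and Collins [2], mass at $\pm\infty$ is allowed. With $\Phi$ the standard normal distribution, the standard examples are the gross errors and Kolmogorov models
$$\mathscr F_{1,\varepsilon}=\{(1-\varepsilon)\Phi+\varepsilon G: G\text{ symmetric}\},\qquad 0<\varepsilon<1,$$
$$\mathscr F_{2,\varepsilon}=\{F\text{ symmetric}:\sup\nolimits_x|F(x)-\Phi(x)|\le\varepsilon\},\qquad 0<\varepsilon<\tfrac12 .$$

When the errors are a random sample from some $F\in\mathscr F$, the $M$-estimator with score $\psi$ has asymptotic variance $V(\psi,F)=\int\psi^2dF/(\int\psi'dF)^2$. Collins [2] characterized the distributions that attain
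$$V^*=\sup\{V(\psi,F):F\in\mathscr F\};$$
see also [3]. Huber [11] had identified the least value of $V^*$ as $1/I(\mathscr F)$. Stone [20] constructed an estimator with asymptotic variance $1/I(F)$ at each symmetric $F$.

These results let the error distribution be unknown, but require it to stay fixed. Collins's criterion suggests that this matters. For a redescending $\psi$, his least favorable $F$ is usually a compromise between a large numerator and a small denominator. A source of errors that reacts to its own past can pursue one aim first and the other later.

We therefore assume only that
$$F_i\in\mathscr F\ \text{ a.s.},\qquad\text{where $F_i$ is the conditional distribution of $e_i$ given }e_1,\dots,e_{i-1}. \tag{1.1}$$
Let $\mathscr P_n(\mathscr F)$ be the set of joint laws satisfying (1.1). The $F_i$ may change at every step, by any rule. There are three results.

**(A)** One estimator $T_n$ is asymptotically minimax over $\mathscr P_n(\mathscr F)$, among all estimators, for every model and every bounded nondecreasing function of $n^{1/2}|T_n-\theta|$. Its maximum risk is that of $N(0,1/I(\mathscr F))$ (Theorem 3.1 and Corollary 3.1). Taking $\mathscr F=\{F\}$ gives Stone's efficiency property.

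**(B)** If the errors are independent and their distribution changes at finitely many fixed fractions of the sample, the precision of $T_n$ is the average of the *square roots* of the informations. For one change, no test that is valid under (1.1) and efficient in the absence of the change can do better (Theorem 3.2).

**(C)** For the scores $\psi$ described in Section 2, the normal tail bound derived from $V^*$ always fails in $\mathscr F_{1,\varepsilon}$ and $\mathscr F_{2,\varepsilon}$. Hence none of these $M$-estimators, Huber's included, is minimax for coverage probability. We find the sharp universal bounds that hold instead, determine exactly when $V^*$ still bounds the variance in these two models, and restore the normal bound by reweighting (Theorems 4.1, 4.2, 5.1 and 5.2).

Several earlier lines of work are close. Peng and Zhou [18] showed that sequentially chosen variances inflate the tails of the sample mean, and Example 2.1 uses the same mechanism. Brandão, Harrow, Lee and Peres [1] found error exponents for tests between convex classes under assumptions like (1.1). Martin and Masreliez [16] attained Huber's variance by stochastic approximation. Adaptive estimation has been developed for finite i.i.d. samples [7] and for stationary, conditionally symmetric errors [10].

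Our construction borrows score matching ([12]; see also [6]), online gradient ascent [23], and the variance-stabilizing weights of Luedtke and van der Laan [15] and Hadad et al. [8]. See also [14] and [22] on inference from adaptively collected data. Stabilizing weights normally come from a known design or a consistent variance estimate. Under (1.1), neither the score nor the variance of $F_i$ can be estimated. The new step is Lemma 3.1, which replaces consistency by relations that hold for every data sequence. To our knowledge, no estimator was previously known to attain Huber's normal bound under (1.1), even for a given gross errors model.

Section 2 contains preliminaries and two examples. Section 3 proves (A) and (B). Section 4 gives the bounds for $M$-estimators, and Section 5 applies them to the two standard models.

## 2. Preliminary results and examples

Distributions are regarded as probability measures on $[-\infty,\infty]$. For symmetric ones, vague convergence is weak convergence on this space. Limit statements refer to an arbitrary sequence of values of $\theta$ and of permitted error laws, so they are uniform. We often use the following fact: if the functions $g_i$ are determined by the past and bounded by $C$, then for any fixed set of $l$ indices
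$$E\Big(\sum_i\Big[g_i(e_i)-\int g_i\,dF_i\Big]\Big)^2\le lC^2. \tag{2.1}$$

Put $q_x(u)=2u'(x)-u^2(x)$. Let $\mathscr D$ be the set of odd, infinitely differentiable functions of compact support. Huber's variational formula ([11], Theorem 3) can be written $I(F)=\sup_{u\in\mathscr D}\int q_x(u)\,dF(x)$, since for symmetric $F$ an even component of $u$ only lowers the integral. The supremum equals $\int (f')^2/f$ if $F$ has an absolutely continuous density $f$ on the line, and is infinite otherwise. The integral is concave in $u$, affine in $F$ and continuous in each. The minimax theorem [19] therefore gives
$$I(\mathscr F)=\sup_{u\in\mathscr D}\ \min_{F\in\mathscr F}\int q_x(u)\,dF(x). \tag{2.2}$$

Let $b=\lfloor n^{1/2}\rfloor$, and let $m$ be the least integer $\ge n^{3/4}$ such that $b$ divides $n-m$. The preliminary estimator $\tilde\theta$ is the root of $\sum_{i\le m}\arctan(X_i-t)=0$. Here and below, an estimator is given an arbitrary value when its definition fails.

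**LEMMA 2.1.** *In any model, $\tilde\theta-\theta=O_p(n^{-3/8})$.*

**PROOF.** Let $g(x)=1/[1+(|x|+1)^2]$. Since $I(\mathscr F)>0$, no member of $\mathscr F$ is concentrated on $\{\pm\infty\}$. By compactness, $\int g\,dF\ge c>0$ on $\mathscr F$. By (2.1), the decreasing function $\sum_{i\le m}\arctan(e_i-t)$ is $O_p(m^{1/2})$ at $t=0$. On $[-1,1]$ its derivative is at most $-\sum g(e_i)\le-cm+O_p(m^{1/2})$. Its root is therefore $O_p(m^{-1/2})$. □

Let $\Psi$ be the class of odd continuous functions $\psi\not\equiv0$ with the following properties:

- $\psi$ is continuously differentiable except at finitely many corners, where $\psi'$ has finite one-sided limits;
- as $x\to\infty$, $\psi(x)$ has a finite limit and $\psi'(x)\to0$.

At a corner, $\psi'$ denotes the smaller one-sided derivative. Write $A(F)=\int\psi^2dF$ and $B(F)=\int\psi'dF$. Then $A$ is continuous and $B$ is lower semicontinuous. Whenever an $M$-estimator is discussed, we impose Collins's condition
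$$\min\{B(F):F\in\mathscr F\}>0. \tag{2.3}$$
The supremum $V^*$ is then attained, say at $F^0$. Put $A_0=A(F^0)$ and $B_0=B(F^0)$. When $I(F)<\infty$, integration by parts and the Schwarz inequality give $B^2(F)\le A(F)I(F)$. Hence $V^*\ge1/I(\mathscr F)$ and $A_0>0$. Differentiating $\log V(\psi,(1-t)F^0+tF)$ at $t=0$ gives
$$2B(F)/B_0\ge1+A(F)/A_0\qquad\text{for all }F\in\mathscr F. \tag{2.4}$$
This is the criterion in Theorem 3.1 of [2].

The $M$-estimator $\hat\theta_n$ is the root of $\sum_{i\le n}\psi(X_i-t)=0$ nearest to $\tilde\theta$. Its maximal tail and maximal variance under (1.1) are
$$\pi(\psi,x)=\limsup_n\sup_{\mathscr P_n(\mathscr F)}P\{n^{1/2}|\hat\theta_n-\theta|>x\},$$
$$\bar V(\psi)=\lim_{C\to\infty}\limsup_n\sup_{\mathscr P_n(\mathscr F)}E\min\{n(\hat\theta_n-\theta)^2,C\}.$$
Put $M_n=n^{-1/2}\sum\psi(e_i)$, $\bar A_n=n^{-1}\sum A(F_i)$ and $\bar B_n=n^{-1}\sum B(F_i)$. By symmetry and (2.1), $M_n=O_p(1)$.

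**LEMMA 2.2.** *Let $\psi\in\Psi$ satisfy (2.3).*

(i) *If $B\ge\mu+\nu A$ on $\mathscr F$, with $\mu>0$ and $\nu\ge0$, then*
$$n^{1/2}|\hat\theta_n-\theta|\le|M_n|/(\mu+\nu\bar A_n)+o_p(1).$$

(ii) *If the $F_i$ lie in a fixed finite subset of $\mathscr F$ whose members put no mass at corners of $\psi$, then $n^{1/2}(\hat\theta_n-\theta)=M_n/\bar B_n+o_p(1)$.*

**PROOF.** Fix $\zeta\in(0,\mu/4)$. On $[-\infty,\infty]$, $\psi'$ is an increasing limit of continuous functions $g_k$. The open sets $\{F:\int g_k\,dF>\mu+\nu A(F)-\zeta\}$ increase and cover $\mathscr F$, so one of them contains it. Hence there are a continuous $g$ and an $r>0$ such that
$$\int g\,dF\ge\mu+\nu A(F)-\zeta\ \text{ on }\mathscr F,\qquad\psi'(x-t)\ge g(x)-\zeta\ \text{ for all $x$ and }|t|\le r. \tag{2.5}$$
Let $\Lambda(t)=n^{-1}\sum\psi(e_i-t)$. With probability tending to one, $-\Lambda'\ge\mu+\nu\bar A_n-3\zeta$ almost everywhere on $[-r,r]$. Also $\Lambda(0)=n^{-1/2}M_n$. So, with probability tending to one, $\Lambda$ has exactly one root in $[-r,r]$, this root has modulus at most $|\Lambda(0)|/(\mu+\nu\bar A_n-3\zeta)$, and by Lemma 2.1 it equals $\hat\theta_n-\theta$. Since $\zeta$ is arbitrary, (i) follows.

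Taking $\nu=0$ shows that $\hat\theta_n-\theta=O_p(n^{-1/2})$ always. Let $\omega_r(x)=\sup_{|t|\le r}|\psi'(x-t)-\psi'(x)|$. For $|t|\le r$,
$$\Big|\Lambda(t)-\Lambda(0)+tn^{-1}\sum\psi'(e_i)\Big|\le|t|\,n^{-1}\sum\omega_r(e_i).$$
For each of the distributions in (ii), $\int\omega_r\,dF\to0$ as $r\to0$. Now (2.1) gives (ii). □

**EXAMPLE 2.1.** *One switch.* Let $F^1\in\mathscr F$ have $A(F^1)=A_1>0$ and $B(F^1)=B_1$. Suppose that neither $F^0$ nor $F^1$ charges a corner. Fix $t\in(0,1)$ and an interval $D$. Draw the first $\lfloor(1-t)n\rfloor$ errors from $F^0$. Draw the rest from $F^1$ if the part of $M_n$ accumulated so far lies in $D$, and from $F^0$ otherwise.

For a loss $\ell$ and a standard normal $Z$, put
$$r_j(s)=E\,\ell\left(\frac{|s+(tA_j)^{1/2}Z|}{(1-t)B_0+tB_j}\right),\qquad j=0,1.$$
By Lemma 2.2(ii), $n^{1/2}(\hat\theta_n-\theta)$ has a limit law whose risk is
$$E\,\ell(\sqrt{V^*}|Z|)+E\big[(r_1(S)-r_0(S))1_D(S)\big],\qquad S\sim N(0,(1-t)A_0). \tag{2.6}$$

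**EXAMPLE 2.2.** *Equality in (2.4) over a long range.* Let $\mathscr F=\mathscr F_{1,\varepsilon}$. We change the central slope of the score in Example 2.1 of [2]. For $k,\lambda>0$ put $a=1/(2\lambda k)$ and $c=a+k^{-1}\log3$, and define an odd continuous $\psi$ by
$$\psi(x)=\begin{cases}\lambda k^2x,&0\le x\le a,\\ k\tanh[\tfrac12k(c-x)],&a\le x\le c,\\ 0,&x\ge c.\end{cases}$$
Then $\psi(a)=k/2$, and $2\psi'-\psi^2\ge-k^2$, with equality on $[a,c]$. Hence on $\mathscr F$
$$2B(F)\ge J+A(F),\qquad\text{where }J=(1-\varepsilon)[2B(\Phi)-A(\Phi)]-\varepsilon k^2. \tag{2.7}$$
Equality holds when $G$ is concentrated at $\pm y$ with $a<y<c$.

Let $k\to0$ with $\lambda$ in a compact subset of $(0,\infty)$. Then $A(\Phi)\le\lambda^2k^4$ and $B(\Phi)=k^2(\lambda+o(1))$, so $J/k^2=2(1-\varepsilon)\lambda-\varepsilon+o(1)$. Since $J$ is continuous in $\lambda$, for all small $k$ there is a $\lambda$ between $\varepsilon/[4(1-\varepsilon)]$ and $\varepsilon/(1-\varepsilon)$ for which $J=k^3$. With this choice (2.3) holds.

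As $y$ runs through $(a,c)$, the ratio $A(F)/J$ runs through an interval whose lower end is $O(k)$ and whose upper end exceeds $\varepsilon/(4k)$. By (2.7), $V(\psi,F)\le4A/(J+A)^2\le1/J$, and for small $k$ equality holds at the $y$ for which $A=J$. Thus, for every $p>1$, a small enough $k$ gives a score $\psi$ and distributions $F^+,F^-\in\mathscr F_{1,\varepsilon}$, charging no corner, such that
$$V^*=1/J,\qquad A(F^\pm)=p^{\pm1}J,\qquad 2B(F^\pm)=J+A(F^\pm). \tag{2.8}$$

## 3. The general result

Let $H$ be the Sobolev space of odd functions with $\|u\|^2=\sum_{j=0}^3\int(u^{(j)})^2dx<\infty$. For $u\in H$, the functions $u,u',u''$ vanish at $\pm\infty$ and are bounded by $\|u\|$. Hence $u\mapsto q_y(u)$ is a concave differentiable function on $H$, and its gradient satisfies $\|\nabla q_y(u)\|\le2+2\|u\|$. For $n\ge3$ put
$$L=\log n,\qquad\delta=1/L,\qquad\eta=n^{-1/4},\qquad\gamma=n^{-3/4}.$$
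Let $\Pi$ be the projection onto the ball $\{\|u\|\le L\}$.

In this section, unqualified sums run over $m<i\le n$. Put $y_i=X_i-\tilde\theta$. Starting from $\psi_{m+1}=0$ and $s_{m+1}=1$, define
$$\psi_{i+1}=\Pi\big(\psi_i+\eta\nabla q_{y_i}(\psi_i)\big), \tag{3.1}$$
$$s_{i+1}^2=(1-\gamma)s_i^2+\gamma\big[\psi_i^2(y_i)+\delta^2\big]. \tag{3.2}$$
Then $\delta\le s_i\le2L$. The scale $s_i$ moves much more slowly than the score $\psi_i$. The estimator is
$$T_n=\tilde\theta+\frac1{nR_n}\sum\frac{\psi_i(y_i)}{s_i},\qquad\text{where }R_n=\frac1n\sum\frac{\psi_i'(y_i)}{s_i}. \tag{3.3}$$
A model may allow all errors to be zero, so a normal pivot requires randomization. Let $\xi_i$ be independent random signs, independent of the data, and put
$$T_n^*=T_n+\frac{\delta}{nR_n}\sum\frac{\xi_i}{s_i}.$$

Divide the indices $m+1,\dots,n$ into consecutive blocks $K$ of length $b$. Let $s_K$ be the first value of $s_i$ in $K$, and define the empirical information of the block by
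$$\hat I_K=\sup_{\|u\|\le L}\ \frac1b\sum_{i\in K}q_{y_i}(u)\in[0,2L].$$
Write "ave" for the average over blocks. Write $\tilde O(a_n)$ for a quantity bounded by $Ca_nL^C$, where $C$ is an absolute constant.

**LEMMA 3.1.** *For every sequence $y_{m+1},\dots,y_n$ and every interval $N$ of indices,*
$$\sum_{i\in N}\frac{\psi_i^2(y_i)+\delta^2}{s_i^2}=|N|+\tilde O(n^{3/4}), \tag{3.4}$$
$$\sum\frac{\psi_i^2(y_i)}{s_i}\ge\sum s_i-n\delta-\tilde O(n^{3/4}), \tag{3.5}$$
$$2R_n\ge\operatorname{ave}\big(\hat I_K/s_K+s_K\big)-\delta-\tilde O(n^{-1/4}). \tag{3.6}$$
*In particular, $R_n\ge\operatorname{ave}\hat I_K^{1/2}-o(1)$, uniformly in the data.*

**PROOF.** Put $v_i=s_i^2$ and $a_i=\psi_i^2(y_i)+\delta^2$. For $h(v)=\log v$ and for $h(v)=2v^{1/2}$, Taylor's formula gives
$$h(v_{i+1})-h(v_i)=\gamma h'(v_i)(a_i-v_i)+\tilde O(\gamma^2).$$
The left side telescopes, so
$$\sum_{i\in N}h'(v_i)(a_i-v_i)=\tilde O(\gamma^{-1}+n\gamma)=\tilde O(n^{3/4}).$$
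The first choice of $h$ gives (3.4). The second gives (3.5), because $\delta^2/s_i\le\delta$. So far we have used only (3.2) and $|\psi_i|\le L$.

Let $\|u\|\le L$. Projection does not increase the distance to $u$, and the gradient in (3.1) has norm at most $4L$. By concavity,
$$q_{y_i}(u)-q_{y_i}(\psi_i)\le\langle\nabla q_{y_i}(\psi_i),u-\psi_i\rangle\le\frac{\|\psi_i-u\|^2-\|\psi_{i+1}-u\|^2}{2\eta}+8\eta L^2 .$$
This is the argument of [23]. Summing over a block and taking the supremum over $u$ gives
$$\sum_{i\in K}q_{y_i}(\psi_i)\ge b\hat I_K-10L^2n^{1/4}. \tag{3.7}$$
Now write
$$2nR_n=\sum\frac{q_{y_i}(\psi_i)}{s_i}+\sum\frac{\psi_i^2(y_i)}{s_i},$$
and apply (3.5) to the second sum. Within a block, both $s_i-s_K$ and $s_i^{-1}-s_K^{-1}$ are $\tilde O(b\gamma)=\tilde O(n^{-1/4})$. We may therefore replace $s_i$ by $s_K$ at a total cost of $\tilde O(n^{3/4})$. There are $O(n^{1/2})$ blocks, so (3.7) yields
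$$2nR_n\ge b\sum_K\big(\hat I_K/s_K+s_K\big)-n\delta-\tilde O(n^{3/4}).$$
Since $m=O(n^{3/4})$, this is (3.6). Finally, $\hat I_K/s_K+s_K\ge2\hat I_K^{1/2}$. □

The theorem allows the model itself to change. Fix $0=t_0<t_1<\dots<t_d=1$, and call $\{i:t_{j-1}n<i\le t_jn\}$ the $j$th *period*. The estimators use neither the periods nor the models.

**THEOREM 3.1.** *Let $\mathscr F^1,\dots,\mathscr F^d$ be models, and suppose that $F_i\in\mathscr F^j$ a.s. throughout the $j$th period. Put*
$$\rho=\sum_{j=1}^d(t_j-t_{j-1})\,I(\mathscr F^j)^{1/2}.$$
*Then, uniformly in $\theta$ and in the law of the errors:*

(i) $R_n\ge\rho-o_p(1)$;

(ii) $n^{1/2}R_n(T_n^*-\theta)$ *converges in law to* $N(0,1)$;

(iii) $n^{1/2}(T_n^*-T_n)=o_p(1)$;

(iv) *if each $\mathscr F^j$ consists of one distribution, then $R_n=\rho+o_p(1)$, and $n^{1/2}(T_n-\theta)$ converges in law to $N(0,\rho^{-2})$.*

**PROOF.** Put $\Delta=\theta-\tilde\theta$. Then $y_i=e_i+\Delta$, and $\Delta=O_p(n^{-3/8})$ by Lemma 2.1.

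(i) Choose $0<J_j<I(\mathscr F^j)$. By (2.2) there are $u_j\in\mathscr D$ and $\zeta>0$ with $\int q_x(u_j)\,dF\ge J_j+2\zeta$ for all $F\in\mathscr F^j$. For large $n$, $\|u_j\|\le L$. If a block $K$ lies in period $j$, then (2.1) gives
$$P\Big\{b^{-1}\sum_{i\in K}q_{e_i}(u_j)<J_j+\zeta\Big\}=O(1/b).$$
Replacing $e_i$ by $y_i$ changes the average by $O(|\Delta|)$. Call $K$ *good* if it lies in one period $j$ and $\hat I_K\ge J_j$. At most $d-1$ blocks meet two periods. By Markov's inequality, the fraction of blocks that are not good is $o_p(1)$. Lemma 3.1 now gives
$$R_n\ge\sum_j(t_j-t_{j-1})J_j^{1/2}-o_p(1).$$
Let $J_j\uparrow I(\mathscr F^j)$.

(ii) Put
$$Z_n=n^{-1/2}\sum\frac{\psi_i(e_i)+\delta\xi_i}{s_i}. \tag{3.8}$$
Both $\psi_i$ and $s_i$ are determined by the past, $\psi_i$ is odd, and $F_i$ is symmetric. The terms of $Z_n$ are therefore martingale differences, bounded by $\tilde O(n^{-1/2})$. Their conditional variances add up to
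$$n^{-1}\sum\frac{\int\psi_i^2\,dF_i+\delta^2}{s_i^2}.$$
By (2.1), replacing $\int\psi_i^2dF_i$ by $\psi_i^2(e_i)$ changes this sum by $o_p(1)$. Replacing $e_i$ by $y_i$ then changes it by $\tilde O(1)|\Delta|$. By (3.4), the sum tends to 1 in probability. The martingale central limit theorem ([9], Corollary 3.1) shows that $Z_n$ converges in law to $N(0,1)$.

Since $\psi_i(e_i)=\psi_i(y_i)-\Delta\psi_i'(y_i)+O(L\Delta^2)$, on the event $R_n>0$ we have
$$n^{1/2}R_n(T_n^*-\theta)=Z_n+O(n^{1/2}L^2\Delta^2)=Z_n+o_p(1).$$
By (i), this event has probability tending to one.

(iii) Given the data, $n^{1/2}(T_n^*-T_n)$ has mean zero and variance $D_n/R_n^2$, where $D_n=n^{-1}\sum\delta^2/s_i^2$. Note that $\delta^2/s_i^2\le\delta/s_i\le1$. Thus the blocks that are not good contribute $o_p(1)$ to $D_n$. On good blocks, $1/s_K\le\hat I_K/(Js_K)$, where $J=\min_jJ_j$. By (3.6),
$$D_n\le2\delta R_n/J+o_p(1).$$
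Together with (i), this gives $D_n/R_n^2=o_p(1)$.

(iv) In period $j$, integration by parts and the Schwarz inequality give
$$\frac1{s_i}\int\psi_i'\,dF_i\le I(\mathscr F^j)^{1/2}\cdot\frac12\Big(1+\frac1{s_i^2}\int\psi_i^2\,dF_i\Big).$$
Sum over each period and divide by $n$. Replace the integrals by the values at $y_i$, as in (ii), and apply (3.4). The result is $R_n\le\rho+o_p(1)$. The rest follows from (i)–(iii). □

**COROLLARY 3.1.** *For every model $\mathscr F$ and every bounded nondecreasing $\ell:[0,\infty)\to[0,\infty)$,*
$$\lim_n\sup_{\theta,\,\mathscr P_n(\mathscr F)}E\,\ell(n^{1/2}|T_n-\theta|)=\lim_n\inf_{S_n}\sup_{\theta,\,\mathscr P_n(\mathscr F)}E\,\ell(n^{1/2}|S_n-\theta|)=E\,\ell\big(I(\mathscr F)^{-1/2}|Z|\big),$$
*where $Z$ is standard normal and the infimum is over all estimators.*

**PROOF.** Theorem 3.1 with $d=1$ gives $n^{1/2}|T_n-\theta|\le I(\mathscr F)^{-1/2}|Z_n|+o_p(1)$. Since $\ell$ has only countably many discontinuities, the last expression bounds the upper limit of the first.

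Conversely, $\mathscr P_n(\mathscr F)$ contains random sampling from a distribution with information $I(\mathscr F)$. Its location family is differentiable in quadratic mean, any mass at $\pm\infty$ being unaffected by $\theta$. The Hájek–Le Cam minimax bound ([21], Chapter 8) states that the lower limit of the maximum risk in this family is at least the risk of $N(0,1/I(\mathscr F))$. □

In case (iv), the average Fisher information is $\sum_j(t_j-t_{j-1})I(\mathscr F^j)$. This exceeds $\rho^2$ unless the informations are equal. The next theorem shows in what sense the loss is unavoidable. Its proof adapts the conditional error argument used for flexible clinical trials ([13], [17]).

Let $G_1,\dots,G_d$ be symmetric distributions with positive finite information, and let $\mathscr F$ be their convex hull. Under $P^{(j)}$, let the errors be independent with distribution $G_{l\wedge j}$ in period $l$. Thus only the first $j-1$ changes take place. Put
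$$\rho_j=\sum_{l=1}^d(t_l-t_{l-1})\,I(G_{l\wedge j})^{1/2}.$$
Fix $h>0$, $\alpha\in(0,1)$ and $z=\Phi^{-1}(1-\alpha)$. We test $\theta=0$ and compute power at $\theta=hn^{-1/2}$. By Theorem 3.1, the test that rejects when $n^{1/2}R_nT_n^*>z$ has limiting size $\alpha$ over $\mathscr P_n(\mathscr F)$. Its limiting power under $P^{(j)}$ is $\Phi(h\rho_j-z)$.

**THEOREM 3.2.** *Let $\phi_n$ be tests whose size over $\mathscr P_n(\mathscr F)$ is at most $\alpha+o(1)$. Suppose that for every $j<d$ their power under $P^{(j)}$ is at least $\Phi(h\rho_j-z)-o(1)$. Then their power under $P^{(d)}$ is at most $\Phi(h\rho_d-z)+o(1)$.*

For $d=2$, the power hypothesis says only that $\phi_n$ is efficient for a random sample from $G_1$.

**PROOF.** Work under $P^{(j)}$ with $\theta=0$. Let $U_{nl}$ be $n^{-1/2}$ times the sum, over period $l$, of the location scores standardized to unit variance. Then $(U_{n1},\dots,U_{nd})$ converges in law to a vector $U$ with independent $N(0,t_l-t_{l-1})$ coordinates. By local asymptotic normality, the likelihood ratio of $hn^{-1/2}$ to $0$ converges jointly with it to
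$$\Lambda_j=\exp\sum_{l=1}^d\big[hc_lU_l-\tfrac12h^2c_l^2(t_l-t_{l-1})\big],\qquad c_l=I(G_{l\wedge j})^{1/2}.$$

Pass to a subsequence along which the power under $P^{(d)}$ tends to its upper limit and $(U_{n1},\dots,U_{nd},\phi_n)$ converges in law for each $j$. Let $\phi^{(j)}(U)$ be the conditional mean, given $U$, of the last coordinate of the limit. By Le Cam's third lemma, the limiting power is $E\Lambda_j\phi^{(j)}$. Let $\phi^*$ be the indicator of $\{U_1+\dots+U_d>z\}$. Then $E\phi^*=\alpha$ and $E\Lambda_j\phi^*=\Phi(h\rho_j-z)$.

We show by induction that
$$E[\phi^{(j)}-\phi^*\mid U_1,\dots,U_{j-1}]\le0. \tag{3.9}$$
For $j=1$ this is the size condition. Suppose that it holds for $j$. Given $U_1,\dots,U_{j-1}$, the ratio $\Lambda_j$ is a strictly increasing function of $U_j+\dots+U_d$. The Neyman–Pearson lemma, applied conditionally, gives
$$E\Lambda_j\phi^{(j)}\le E\Lambda_j\phi^*,$$
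with equality only if $\phi^{(j)}=\phi^*$ a.s. For $j=d$ this inequality is the theorem. For $j<d$ the hypothesis forces $\phi^{(j)}=\phi^*$.

In the latter case, take any continuous $g:\mathbb R^j\to[0,1]$. The laws $P^{(j)}$ and $P^{(j+1)}$ agree during the first $j$ periods. After these periods, continue as in $P^{(j+1)}$ with probability $g(U_{n1},\dots,U_{nj})$, and as in $P^{(j)}$ otherwise. By convexity, the resulting law belongs to $\mathscr P_n(\mathscr F)$. Hence
$$E[g\phi^{(j+1)}+(1-g)\phi^*]\le\alpha=E\phi^*.$$
Since $g$ is arbitrary, (3.9) holds for $j+1$. □

## 4. Upper bounds for $M$-estimators

For $x>0$ and real $y$, define
$$Q(x)=2\sum_{j\ge1}(-1)^{j-1}e^{-j^2x^2/2},$$
$$\Gamma(y)=\int_0^\infty\lambda\cosh(\lambda y)e^{-\lambda^2/2}\,d\lambda=1+ye^{y^2/2}\int_0^ye^{-u^2/2}\,du .$$
Let $\kappa$ be the maximum of $4y^2/\Gamma(y)$, and let $y_*>0$ attain it. Numerically, $y_*\approx1.15$ and $\kappa\approx1.71$.

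Let $w$ be a standard Brownian motion, and put $Y(t)=2w(t)/(1+t)$. The process $Y/2$ is a time-changed Brownian bridge, and so (Doob [4])
$$P\{\sup\nolimits_t|Y(t)|>x\}=Q(x). \tag{4.1}$$
The process
$$N(t)=\frac1{1+t}\,\Gamma\Big(\frac{w(t)}{\sqrt{1+t}}\Big)=\int_0^\infty\lambda\cosh(\lambda w(t))\,e^{-\lambda^2(1+t)/2}\,d\lambda$$
is a positive martingale with $N(0)=1$. By the definition of $\kappa$,
$$Y^2(t)\le\kappa N(t),\qquad\text{with equality when }|w(t)|=y_*\sqrt{1+t}. \tag{4.2}$$
The underlying stopping problem for the squared bridge was solved in [5].

**THEOREM 4.1.** *For every model and every $\psi\in\Psi$ satisfying (2.3),*
$$\pi(\psi,x\sqrt{V^*})\le Q(x)\quad\text{for all }x>0,\qquad\text{and}\qquad\bar V(\psi)\le\kappa V^*.$$

**PROOF.** By (2.4), Lemma 2.2(i) applies with $\mu=B_0/2$ and $\nu=B_0/(2A_0)$. It gives
$$\Big(\frac n{V^*}\Big)^{1/2}|\hat\theta_n-\theta|\le\frac{2|M_n|/\sqrt{A_0}}{1+\bar A_n/A_0}+o_p(1). \tag{4.3}$$

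We embed the errors in $w$, starting from $\tau_0=0$. Given $e_1,\dots,e_{i-1}$, draw $|e_i|$ from its conditional law, using auxiliary randomness independent of $w$. Let $\tau_i$ be the first time from $\tau_{i-1}$ onward at which $w$ has moved by $|\psi(e_i)|/\sqrt{nA_0}$. Choose the sign of $e_i$ so that $\psi(e_i)/\sqrt{nA_0}$ is the increment of $w$, using a fair coin if the increment is zero. Since $F_i$ is symmetric, this reproduces the law of the errors.

Now $w(\tau_n)=M_n/\sqrt{A_0}$. Given the earlier steps, $\tau_i-\tau_{i-1}$ has mean $A(F_i)/(nA_0)$ and second moment $O(n^{-2})$. Thus $\tau_n=\bar A_n/A_0+o_p(1)$, and the right side of (4.3) equals $|Y(\tau_n)|+o_p(1)$. The tail bound follows from (4.1) and the continuity of $Q$. Given the auxiliary randomness, $\tau_n$ is a stopping time of $w$. Hence $EY^2(\tau_n)\le\kappa EN(\tau_n)\le\kappa$, which gives the variance bound. □

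A statistician who prefers a particular $\psi$ can recover the normal bound by using the weights of Section 3.

**THEOREM 4.2.** *In any model, let $\psi\in\Psi$ satisfy (2.3), and define $s_i$ by (3.2) with $\psi_i\equiv\psi$. Let $\check\theta_n$ be the root of*
$$\sum_{i>m}\psi(X_i-t)/s_i=0$$
*nearest to $\tilde\theta$. Then, uniformly over $\mathscr P_n(\mathscr F)$,*
$$n^{1/2}|\check\theta_n-\theta|\le\sqrt{V^*}\,|Z_n|+o_p(1),$$
*where $Z_n$ converges in law to $N(0,1)$.*

**PROOF.** Sums run over $i>m$. For large $n$ we have $|\psi|\le L$, so (3.4) and (3.5) hold. Since $\psi$ is Lipschitz, the earlier proof shows that $Z_n$ in (3.8) is asymptotically $N(0,1)$.

Take $\mu,\nu$ as in Theorem 4.1, and $\zeta,g,r$ as in (2.5). Put $\Lambda(t)=n^{-1}\sum\psi(e_i-t)/s_i$. By (2.5), (2.1), Lemma 2.1 and (3.5), almost everywhere on $[-r,r]$,
$$-\Lambda'\ge\frac1n\sum\frac{g(e_i)-\zeta}{s_i}\ge\frac1n\sum\frac{\mu-2\zeta+\nu\psi^2(y_i)}{s_i}-o_p(1)\ge R'-o_p(1),$$
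where
$$R'=\frac1n\sum\Big(\frac{\mu-2\zeta}{s_i}+\nu s_i\Big)\ge2\sqrt{(\mu-2\zeta)\nu}-o(1).$$
Given the data, $Z_n-n^{1/2}\Lambda(0)$ has mean zero and variance $n^{-1}\sum\delta^2/s_i^2\le\delta R'/(\mu-2\zeta)$. It is therefore $o_p(R')$. Locating the root as in Lemma 2.2, we obtain $n^{1/2}|\check\theta_n-\theta|\le|Z_n|/R'+o_p(1)$. Finally, $\zeta$ is arbitrary and $4\mu\nu=1/V^*$. □

## 5. Application to the gross errors and Kolmogorov models

**THEOREM 5.1.** *Let $\mathscr F$ be $\mathscr F_{1,\varepsilon}$ with $0<\varepsilon<1$, or $\mathscr F_{2,\varepsilon}$ with $0<\varepsilon<\frac12$. Let $\psi\in\Psi$ satisfy (2.3). Then:*

(i) *$\pi(\psi,x)>2[1-\Phi(x/\sqrt{V^*})]$ for every $x>0$;*

(ii) *$\bar V(\psi)\ge V^*$, with equality if and only if a single $F\in\mathscr F$ both maximizes $A$ and minimizes $B$.*

**PROOF.** We first remove the condition on corners in Example 2.1. In $\mathscr F_{1,\varepsilon}$, move each atom at a corner a short distance toward the side with the smaller derivative, preserving symmetry. In $\mathscr F_{2,\varepsilon}$, first replace $F$ by $(1-\zeta)F+\zeta\Phi$ and then do the same. Moving mass by at most $r$ increases the Kolmogorov distance from $\Phi$ by at most $r$, so the result stays in the model when $r\le\zeta\varepsilon$. In both cases, $A$ and $B$ change by arbitrarily little.

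For $\ell(y)=1\{y>x\}$ and for $\ell(y)=y^2$, expression (2.6) is continuous in $(A_0,B_0,A_1,B_1)$, with $V^*$ read as $A_0/B_0^2$. It is therefore a lower bound for $\pi(\psi,x)$ or $\bar V(\psi)$, respectively, for every $F^1\in\mathscr F$ with $A_1>0$. Taking $D$ empty gives $\bar V(\psi)\ge V^*$.

The functions $r_j$ are continuous. To obtain strict inequality, it suffices to find $F^1$, $t$ and $s$ with $r_1(s)>r_0(s)$, and to let $D$ be a small interval around $s$. In the choices below, we can ensure $A_1>0$ by averaging $F^1$ with $F^0$.

(i) Since $\psi(0)=0$ and $\psi\not\equiv0$, $A$ is not constant on $\mathscr F_{1,\varepsilon}$, which is contained in $\mathscr F_{2,\varepsilon}$. Choose $F^1$ with $A_1\ne A_0$, and put $s=xB_0+ut^{1/2}$. As $t\to0$,
$$r_j(s)\to\Phi(u/\sqrt{A_j}),\qquad j=0,1.$$
One of the choices $u=\pm1$ gives $r_1(s)>r_0(s)$ for small $t$.

(ii) Here
$$r_j(s)=\frac{s^2+tA_j}{[(1-t)B_0+tB_j]^2}.$$
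If some $F^1$ has $A_1>A_0$, take $s=0$ and $t$ small. If some $F^1$ has $B_1<B_0$, take $t=\frac12$ and $s$ large. In either case $\bar V(\psi)>V^*$. So equality forces $F^0$ to maximize $A$ and minimize $B$.

Conversely, if some $F$ does both, then $V^*=\max A/(\min B)^2$. Lemma 2.2(i) with $\mu=\min B$ and $\nu=0$, together with $EM_n^2\le\max A$, gives $\bar V(\psi)\le V^*$. □

**REMARK 5.1.** Since $V^*\ge1/I(\mathscr F)$, part (i) and Corollary 3.1 show that none of these $M$-estimators is minimax for any of the losses $1\{y>x\}$. Huber's score for $\mathscr F_{1,\varepsilon}$ has $V^*=1/I(\mathscr F_{1,\varepsilon})$, so its weighted version in Theorem 4.2 is minimax in that model.

**REMARK 5.2.** In $\mathscr F_{1,\varepsilon}$, the condition in (ii) says that $\psi^2$ is largest and $\psi'$ is smallest at a common point of $[0,\infty]$. This holds for Huber's and Hampel's scores, so for them $V^*$ remains the maximal variance. It fails for Andrews's sine and for the hyperbolic tangent score of [2]. For those two, the finite maximal variances tabulated in [2] are strictly exceeded under (1.1).

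**THEOREM 5.2.** *Let $\mathscr F=\mathscr F_{1,\varepsilon}$, with $0<\varepsilon<1$ fixed. Then*
$$\sup_\psi\pi(\psi,x\sqrt{V^*})=Q(x)\quad\text{for all }x>0,\qquad\text{and}\qquad\sup_\psi\bar V(\psi)/V^*=\kappa,$$
*where the suprema are over compactly supported $\psi\in\Psi$ satisfying (2.3).*

**PROOF.** Theorem 4.1 gives the upper bounds. Fix $p>1$, and take $\psi$, $J$ and $F^\pm$ from (2.8). Let $\beta$ be a positive smooth function on $[0,\infty)$, and put
$$\sigma=\inf\{t:|w(t)|>\beta(t)\},\qquad S_i=(nJ)^{-1/2}\sum_{l\le i}\psi(e_l).$$
Draw the errors from $F^+$ until $|S_i|>\beta(pi/n)$ for the first time, and from $F^-$ afterward.

Brownian motion crosses a smooth boundary immediately after touching it. Hence $\sigma\wedge p$ is an a.s. continuous functional of the path. Apply Donsker's theorem before the switch and the central limit theorem after it. They show that $(S_n,\bar A_n/J)$ converges in law to $(w(\sigma_p),\sigma_p)$, where
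$$\sigma_p=\sigma\wedge p+\frac1p\Big(1-\frac{\sigma\wedge p}p\Big).$$
By Lemma 2.2(ii) and (2.8),
$$\Big(\frac n{V^*}\Big)^{1/2}(\hat\theta_n-\theta)=\frac{2S_n}{1+\bar A_n/J}+o_p(1),$$
which converges in law to $Y(\sigma_p)$. As $p\to\infty$, $Y(\sigma_p)\to Y(\sigma)$ on $\{\sigma<\infty\}$.

For the tail, take $\beta(t)=x'(1+t)/2$ with $x'>x$. By (4.1), the event $\{\sigma<\infty\}$ has probability $Q(x')$, and on it $|Y(\sigma)|=x'$. The first supremum is therefore at least $Q(x')$. Let $x'\downarrow x$.

For the variance, take $\beta(t)=y_*\sqrt{1+t}$. Then $\sigma<\infty$ a.s. by the law of the iterated logarithm, and $N$ is bounded on $[0,\sigma]$. By (4.2), $EY^2(\sigma)=\kappa EN(\sigma)=\kappa$. Since $\bar V(\psi)/V^*\ge EY^2(\sigma_p)$, Fatou's lemma completes the proof. □

Table 1 shows what this means for the interval $\hat\theta_n\pm x(V^*/n)^{1/2}$. The scores of Example 2.2 have very large $V^*$, so the entries describe the extreme case and not a typical one.

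**TABLE 1.** *Limiting noncoverage under (1.1), maximized over $\psi$*

| Nominal level | Normal multiplier $x$ | Worst level $Q(x)$ | Multiplier valid for all $\psi$ |
|---|---|---|---|
| .10 | 1.645 | .51 | 2.45 |
| .05 | 1.960 | .29 | 2.72 |
| .01 | 2.576 | .07 | 3.26 |

## 6. Concluding remarks

Collins [2] treats unknown scale by an approximation for small $\varepsilon$. For $T_n$ no approximation is needed. Multiplying the errors by a fixed unknown $\sigma>0$ turns a model into another model, and Corollary 3.1 gives the risk of $N(0,\sigma^2/I(\mathscr F))$. The estimator is not scale equivariant in finite samples, however.

In the proof of Theorem 3.1(i)–(iii), the models were used only for conditional symmetry, for the slope in Lemma 2.1, and to count good blocks. Suppose instead that the errors form a fixed stationary ergodic sequence, conditionally symmetric, whose marginal $F$ has $0<I(F)<\infty$. The mean ergodic theorem then supplies the last two steps. So (i)–(iii) hold with $\rho=I(F)^{1/2}$, without any mixing condition.

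All the risk statements are first-order asymptotic and concern a real parameter. The constants in (3.1) and (3.2) were chosen to keep the proofs short, and no claim is made about their performance in small samples.
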